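\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\underline{Step #1:}}

\begin{document}
\title[Chemo-repulsion with critical bilinear control]{Blow-up and non-uniqueness in a bi-dimensional chemo-repulsion model with critical bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Chemo-repulsion, nonlinear production, bilinear control, blow-up, non-uniqueness.}

\begin{abstract}
We consider, in a smooth bounded planar domain and for $1<p\le2$, the Neumann problem for the chemo-repulsion model
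$$
\left\{\begin{array}{rcl}
\partial_tu-\Delta u&=&\nabla\cdot(u\nabla v),\\
\partial_tv-\Delta v+v&=&u^p+fv\,1_{\Omega_c}.
\end{array}\right.
$$
For regular nonnegative initial data, every control $f\in L^{2+\eps}$ is known to give a unique global strong solution. We show that both boundedness and uniqueness fail at $\eps=0$. For any such data with positive cell mass and any nonempty open $\Omega_c$, there is a dense set of controls in $L^2$ for which the density blows up at one point and then has a continuum of different continuations. Each continuation is a strong solution after the blow-up time, and is a limit of global strong solutions whose controls converge to the given one. The same holds in $L^2\log^aL$ for $0\le a<1$. We deduce that the control-to-state map extends continuously to $L^2\log^aL$, even with values in distributions, if and only if $a\ge1$.
\end{abstract}
\maketitle

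\section{Introduction}

When cells secrete a chemical signal and move away from it, the interaction is expected to work against aggregation. A natural way to steer such a population is to change the rate at which the signal grows or decays. We ask how rough this rate can be before the model stops determining the evolution.

Let $\Omega\subset\R^2$ be a bounded domain, $\Omega_c\subseteq\Omega$ a nonempty open set, $Q=(0,T)\times\Omega$ and $Q_c=(0,T)\times\Omega_c$. The cell density $u\ge0$ and the chemical concentration $v\ge0$ satisfy
\begin{equation}\label{sys}
\left\{\begin{array}{rcl}
\partial_tu-\Delta u&=&\nabla\cdot(u\nabla v),\\
\partial_tv-\Delta v+v&=&u^p+fv\,1_{\Omega_c}
\end{array}\right.\qquad\text{in }Q,
\end{equation}
where $f$ is the control, together with
\begin{equation}\label{bc}
u(0)=u_0,\quad v(0)=v_0\ \text{ in }\Omega,\qquad \partial_{\bf n}u=\partial_{\bf n}v=0\ \text{ on }(0,T)\times\partial\Omega.
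\end{equation}

For $p=1$ and $f=0$, global regularity is due to Cie\'slak, Lauren\c cot and Morales-Rodrigo \cite{CLM}. Controls in $L^q(Q_c)$, $q>2$, were treated in \cite{GMR} for $p=1$. Guill\'en-Gonz\'alez, Mallea-Zepeda and Villamizar-Roa \cite{GMV} proved that, for $1<p\le2$, each such control gives a unique global strong solution, and based an optimal control theory on this fact. The condition $q>2$ is also used in the weak setting of \cite{BGPR}, where there is a logistic term. In three dimensions the critical exponent is $5/2$. Weak solutions for critical controls are constructed in \cite{GMRV}, with a logistic term if $p>5/3$; their uniqueness is proved there for better controls and under a regularity criterion.

It is therefore natural to ask whether $q=2$, the exponent of the usual quadratic cost, is admissible in the plane. The linear theory suggests that it might be. For given $u$ and $f\in L^2(Q_c)$, the equation for $v$ is well posed in its energy space, although $v$ need not be bounded \cite{LSU}.

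We prove that the answer for \eqref{sys} is negative for every $1<p\le2$. If $u_0\not\equiv0$, any control can be changed by an arbitrarily small amount in $L^2$ so that $\int_\Omega u^p$ blows up at a prescribed time and the solution then branches into a continuum of solutions. Every branch is a limit of global strong solutions. Hence no weaker notion of solution can restore continuous dependence on the control. We also show that, among the spaces $L^2\log^aL$, continuous dependence holds exactly for $a\ge1$.

The non-uniqueness results for chemotaxis that we know of concern attraction. They include the dependence on the regularization after collapse \cite{LSV}, multiple self-similar solutions of large mass \cite{BCD}, and non-uniqueness from singular data in dimensions $3$ to $9$ \cite{LP}. Blow-up caused by a singular external attractant is studied in \cite{Bl}. The idea of deducing non-uniqueness from an instability in similarity variables comes from Jia and \v Sver\'ak \cite{JS}. For forced equations it was carried out by Vishik \cite{Vi} and by Albritton, Bru\'e and Colombo \cite{ABC}, and it is also the method of \cite{LP}.

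Here the interaction is repulsive, the first equation cannot be forced, and the control must be small. Two observations deal with these constraints. First, a small $L^2$ control can raise $v$ logarithmically near a point, and then $fv$ can be a scale-invariant force of any size. Second, because $p>1$, arranging the cells in thin dense rings for a short time has little effect on the linearized cell equation but a large effect on the linearized production. Repeating this at every dyadic scale creates the instability.

The paper is organized as follows. Section \ref{s2} contains the notation and the main results. Section \ref{s3} treats controls in $L^2\log L$. In Section \ref{s4} we construct the instability, and in Section \ref{s5} we place it inside a solution of \eqref{sys}--\eqref{bc}. Section \ref{s6} proves non-uniqueness.

\section{Preliminaries and main results}\label{s2}

Throughout, $\partial\Omega$ is of class $C^{2,1}$, and we fix
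$$
1<p\le2,\qquad 2<q<3,\qquad 0\le u_0\in H^1(\Omega),\qquad 0\le v_0\in W^{2-2/q,q}(\Omega).
$$
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and we extend controls by zero outside $\Omega_c$. Let
$$X_k=\{w\in L^k(0,T;W^{2,k}(\Omega)):\ \partial_tw\in L^k(Q)\}.$$
For $a\ge0$, let $Z_a=L^2\log^aL(Q_c)$ be the Orlicz space of functions with $\int_{Q_c}f^2\log^a(e+|f|)<\infty$. Thus $Z_0=L^2(Q_c)$. Dominated convergence holds in $Z_a$, and $L^q(Q_c)$ is continuously and densely embedded in it.

We use the planar inequalities
\begin{gather}
\|w\|_{L^4}^2\le C\|w\|\,\|w\|_{H^1},\label{lady}\\
\|w\|_{L^\infty}^2\le C\big(\|w\|_{H^1}^2\log\lambda+\lambda^{-1}\|w\|_{H^2}^2\big)\qquad(\lambda\ge e).\label{bg}
\end{gather}
The second is that of Brezis and Gallou\"et \cite{BG}. For linear parabolic regularity we refer to \cite{LSU} and \cite[Chapters VI and VII]{Li}.

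\begin{definition}
A strong solution of \eqref{sys}--\eqref{bc} is a nonnegative pair in $X_2\times X_q$ that satisfies these equations almost everywhere. For $f\in L^2(Q_c)$, a weak solution is a nonnegative pair in $L^2(Q)\times L^2(0,T;H^1)$ such that
\begin{gather*}
\int_Q\big[u(\partial_t\phi+\Delta\phi)-u\nabla v\cdot\nabla\phi\big]+(u_0,\phi(0))=0,\\
\int_Q\big[v(\partial_t\phi+\Delta\phi-\phi)+(u^p+fv)\phi\big]+(v_0,\phi(0))=0
\end{gather*}
for all $\phi\in C^2(\overline Q)$ with $\phi(T)=0$ and $\partial_{\bf n}\phi=0$.
\end{definition}

We quote \cite[Theorems 2.3 and 5.1]{GMV}, where $q$ is written $2+$. For $p<2$ the bound is obtained in the proof of Theorem 5.1 there.

\begin{theorem}[\cite{GMV}]\label{known}
For each $f\in L^q(Q_c)$ there is a unique strong solution $\cS(f)$. Its norm in $X_2\times X_q$ stays bounded when $(u_0,v_0,f)$ stays bounded in $H^1\times W^{2-2/q,q}\times L^q(Q_c)$.
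\end{theorem}

By compactness and uniqueness, the control-to-state map $\cS$ is continuous from $L^q(Q_c)$ to $C([0,T];L^2)^2$. Our main result is the following.

\begin{theorem}[Blow-up and non-uniqueness]\label{main}
Assume $u_0\not\equiv0$. Let $f_0\in L^q(Q_c)$, $(t_*,x_*)\in Q_c$, $0\le a<1$ and $\delta>0$. There is a control $f\in Z_a$ with $\|f-f_0\|_{Z_a}<\delta$ for which \eqref{sys}--\eqref{bc} has weak solutions $(u^\gamma,v^\gamma)$, $\gamma\in[0,1]$, with the following properties.
\begin{enumerate}
\item[(i)] They coincide for $t<t_*$, but the densities $u^\gamma$ are pairwise distinct.
\item[(ii)] On each compact subinterval of $[0,T]\setminus\{t_*\}$, the control is in $L^q$ and they are strong solutions.
\item[(iii)] Let $d=((t-t_*)^2+|x-x_*|^4)^{1/4}$. For $t$ near $t_*$ and $x\in\Omega$,
$$C^{-1}\le d^{2/p}u^\gamma\le C,\qquad C^{-1}\le \frac{v^\gamma}{\log(e+1/d)}\le C.$$
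In particular $\|u^\gamma(t)\|_{L^p}\to\infty$ as $t\to t_*$.
\item[(iv)] For each $\gamma$ there are $f_n\in L^q(Q_c)$ with $f_n\to f$ in $Z_a$ and $\cS(f_n)\to(u^\gamma,v^\gamma)$ in $L^2(Q)^2$.
\end{enumerate}
\end{theorem}

The restriction $a<1$ is necessary.

\begin{theorem}\label{pos}
For each $f\in Z_1$ there is exactly one weak solution in $L^\infty(0,T;L^4)\times X_2$. On bounded subsets of $Z_1$ these solutions satisfy
\begin{equation}\label{lip}
\|u_1-u_2\|_{L^2(Q)}+\|v_1-v_2\|_{L^2(H^1)}\le C\|f_1-f_2\|_{L^2(Q_c)}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $u_0\not\equiv0$, $a\ge0$, and let $O\subset Z_a$ be open and nonempty. The restriction of $\cS$ to $O\cap L^q(Q_c)$ has a continuous extension $O\to\mathcal D'(Q)^2$ if and only if $a\ge1$.
\end{corollary}

\begin{remark}
One may take $f_0=0$ and a positive constant equilibrium as initial datum. By {\rm(iii)} and {\rm(iv)}, the energy $\sup_t\int_\Omega u^p$ of strong solutions is unbounded on every $L^2$ ball of controls. Thus a quadratic cost of the control does not bound the state. We make no claim about the existence of minimizers for that cost.
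\end{remark}

\section{Existence and uniqueness for controls in $L^2\log L$}\label{s3}

We combine the energy estimate of \cite{GMV} with \eqref{bg}.

\subsection{Proof of Theorem \ref{pos}}
\begin{proof}\leavevmode
\step1 Bounds for strong solutions in terms of $\|f\|_{Z_1}$.

Testing the equations by $\frac p{p-1}u^{p-1}$ and $-\Delta v$ gives
$$
\frac d{dt}\Big(\frac{\|u^{p/2}\|^2}{p-1}+\frac{\|\nabla v\|^2}2\Big)+\frac4p\|\nabla u^{p/2}\|^2+\|\Delta v\|^2+\|\nabla v\|^2=-(fv,\Delta v).
$$
Integrating the second equation gives $\frac d{dt}(\int_\Omega v)^2\le\|u^{p/2}\|^4+\|f\|^2\|v\|^2$. Since $\int_\Omega u$ is constant and $p\le2$, the Gagliardo--Nirenberg inequality yields $\|u^{p/2}\|^4\le C(1+\|\nabla u^{p/2}\|^2)$. Hence, for small $c>0$, the quantity
$$E=1+\tfrac1{p-1}\|u^{p/2}\|^2+\tfrac12\|\nabla v\|^2+c\Big(\int_\Omega v\Big)^2$$
satisfies $E'+c\|v\|_{H^2}^2\le CE+C\|f\|^2\|v\|_{L^\infty}^2$. Apply \eqref{bg} with $\lambda=e+C'\|f\|^2$ and $C'$ large. We obtain
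$$
E'+\tfrac c2\|v\|_{H^2}^2+\|fv\|^2\le C\big(1+\|f\|^2\log(e+\|f\|^2)\big)E.
$$
By Jensen's inequality, the time integral of the bracket is bounded in terms of $\|f\|_{Z_1}$. So $v$ is bounded in $L^\infty(H^1)\cap L^2(H^2)$, $\nabla v$ in $L^4(Q)$, and $fv$ in $L^2(Q)$. Testing the first equation by $u^3$ and using \eqref{lady} gives $\frac d{dt}\|u^2\|^2\le C(1+\|\nabla v\|_{L^4}^4)\|u^2\|^2$. Thus $(u,v)$ is bounded in $L^\infty(L^4)\times X_2$.

\step2 Stability.

Take two weak solutions in this class, and put $U=u_1-u_2$, $V=v_1-v_2$. Let $\phi$ be the zero-mean solution of $-\Delta\phi=U$, $\partial_{\bf n}\phi=0$. The weak formulation gives $\phi\in X_2$, $\phi(0)=0$ and
\begin{align*}
\tfrac12\tfrac d{dt}\|\nabla\phi\|^2+\|U\|^2&=-(U\nabla v_1+u_2\nabla V,\nabla\phi),\\
\tfrac12\tfrac d{dt}\|V\|^2+\|V\|_{H^1}^2&=(u_1^p-u_2^p+f_1V+(f_1-f_2)v_2,V).
\end{align*}
We have $\|\nabla\phi\|_{L^4}^2\le C\|\nabla\phi\|\|U\|$ and $|u_1^p-u_2^p|\le2(1+u_1+u_2)|U|$. By \eqref{lady} and Young's inequality, $y=\|\nabla\phi\|^2+\|V\|^2$ satisfies
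$$y'+\|U\|^2+\|V\|_{H^1}^2\le C\big(1+\|\nabla v_1\|_{L^4}^4+\|f_1\|^2\big)y+C\|f_1-f_2\|^2.$$
This gives uniqueness. With Step 1, it also shows that the strong solutions for the truncations of $f\in Z_1$ converge in $L^2(Q)\times L^2(H^1)$. The limit is a weak solution with the bounds of Step 1, and \eqref{lip} follows.
\end{proof}

\section{An unstable linearized problem}\label{s4}

From now on we move $(t_*,x_*)$ to the origin and write
$$r=|x|,\qquad d=(t^2+r^4)^{1/4},\qquad \alpha=2/p\in[1,2).$$
Let $(\bar u,\bar v)$ and $(\bar u(1+\theta),\bar v+V)$ solve \eqref{sys} with the same control, where $\bar u>0$. With $\bar J=\nabla\bar u+\bar u\nabla\bar v$, subtraction gives
\begin{equation}\label{pert}
\left\{\begin{array}{rcl}
\bar u\,\partial_t\theta-\bar J\cdot\nabla\theta&=&\nabla\cdot\big(\bar u\nabla\theta+\bar u(1+\theta)\nabla V\big),\\
\partial_tV-\Delta V&=&\bar u^p\big((1+\theta)^p-1\big)+(f-1)V.
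\end{array}\right.
\end{equation}
We look for a density around which $z=(\theta,V)$ grows from each dyadic scale to the next.

\subsection{Two linear estimates}
Let $D=\R^2$, or $D=\ell^{-1}\Omega$ with $0<\ell\le1$. We consider in $D$, with Neumann conditions, the system
\begin{equation}\label{lin}
\left\{\begin{array}{rcl}
\partial_t\theta-\Delta\theta&=&\nabla\cdot(A_1\nabla V)+A_2\cdot\nabla\theta+A_3\cdot\nabla V,\\
\partial_tV-\Delta V&=&A_4\theta+A_5V,
\end{array}\right.
\end{equation}
where $A=(A_1,\dots,A_5)$ is measurable and $|A|\le\Lambda$. Functions on $D$, and their gradients, are extended by zero. Let $\omega=e^{2|x|}$ and $\cH=L^2(\R^2,\omega\,dx)^2$. Testing by $\omega\theta$ and by a large multiple of $\omega V$ gives
\begin{equation}\label{en}
\sup_{1\le t\le4}\|z(t)\|_\cH^2+\int_1^4\|\nabla z\|_\cH^2\le C(\Lambda)\|z(1)\|_\cH^2.
\end{equation}
The same estimate holds with the weights $1$ and $e^{|x|}$. When $D=\R^2$, we call the operator $z(1)\mapsto z(4,2\,\cdot)$ on $\cH$ the \emph{period map}.

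\begin{lemma}\label{close}
Let $L$ be the period map of bounded coefficients $A^*$. Given $\Lambda,\eta>0$, there is $R$ with the following property. If $B_R\subset D$, $|A|\le\Lambda$, and $|A-A^*|\le1/R$ in $(1,4)\times B_R$, then every solution of \eqref{lin} satisfies
$$\|z(4,2\,\cdot)-Lz(1)\|_\cH\le\eta\|z(1)\|_\cH.$$
\end{lemma}
\begin{proof}
Let $z^*$ solve the system with coefficients $A^*$ and datum $z(1)$. Take $\chi\in C_c^\infty(B_R)$ equal to $1$ on $B_{R-1}$, with derivatives bounded independently of $R$. Then $\chi z-z^*$ solves that system with datum $(\chi-1)z(1)$ and a source $g_0+\nabla\cdot g_1$, where
$$|g_0|+|g_1|\le C\big(R^{-1}+1_{\{r>R-1\}}\big)(|z|+|\nabla z|).$$
Use the energy estimate with weight $e^{|x|}$, and bound the source by \eqref{en}. The norm of $(\chi z-z^*)(4)$ in $L^2(e^{|x|}dx)$ is at most $C(R^{-1}+e^{-R/2})\|z(1)\|_\cH$, and so is that of $(1-\chi)z(4)$. Finally, $\|g(2\,\cdot)\|_\cH^2=\frac14\int|g|^2e^{|x|}$.
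\end{proof}

\begin{lemma}\label{sup}
Let $1<t'\le4$. If $z$ solves \eqref{lin} in $(\frac14,t')\times D$, then $|z|\le C\|z(\frac14)\|_{L^2(D)}$ in $(1,t')\times D$. If $z$ solves it in $(1,t')\times D$ and $z(1)=\sigma(0,V_*)$ with $V_*\in C_c^\infty(D)$, then $|z|\le C|\sigma|$ there. The constants depend only on $\Lambda$, $\Omega$ and $V_*$.
\end{lemma}
\begin{proof}
The energy estimate bounds $z$ in space-time $L^4$. Local $L^4$ regularity for the second equation then bounds $V$ in $L^\infty$ and $\nabla V$ in $L^5$ on cylinders of unit size away from the initial time. Since $5>4$, the local boundedness theorem for divergence form equations bounds $\theta$. These local estimates are uniform in $\ell$, because dilation only flattens the boundary. In the second case the data are smooth, and the estimates hold up to $t=1$.
\end{proof}

\subsection{Amplification by thin rings}
For a positive density $\rho$, a field $J$ with $\partial_t\rho=\nabla\cdot J$, and $\kappa\ge0$, consider in $(1,4)\times\R^2$ the system
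\begin{equation}\label{model}
\rho\,\partial_t\theta-J\cdot\nabla\theta=\nabla\cdot\big(\rho\nabla(\theta+V)\big),\qquad \partial_tV-\Delta V=p\kappa\rho^p\theta.
\end{equation}
This is the linearization of \eqref{pert} for $\bar u=\kappa^{1/p}\rho$, without the term $(f-1)V$. It has the form \eqref{lin} with
\begin{equation}\label{Astar}
A^*=\big(1,\ (\nabla\rho+J)/\rho,\ \nabla\rho/\rho,\ p\kappa\rho^p,\ 0\big).
\end{equation}

Let $\rho_0(t)=e^{t\Delta}|x|^{-\alpha}$. This function is smooth and positive on $\{t\ge0\}$ minus the origin, and $\rho_0(\lambda^2t,\lambda x)=\lambda^{-\alpha}\rho_0(t,x)$. Hence $\rho_0$ is comparable to $d^{-\alpha}$ and $|\nabla\rho_0|\le C\rho_0/d$. For $z\in\cH$, let $(\theta^0,V^0)$ be the solution of \eqref{model} with datum $z$ and $(\rho,J,\kappa)=(\rho_0,\nabla\rho_0,0)$. Let $L_0$ be the corresponding period map.

Take nonzero functions $\beta_1\in C_c^\infty(0,1)$ and $\beta_2\in C_c^\infty(\R^2\setminus\{0\})$ with values in $[0,1]$ and smooth $p$-th powers, with $\beta_2$ radial. Define
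$$
Kz=\big(0,\ b\,\theta^0(4,2\,\cdot)\big),\qquad b(y)=\rho_0(4,2y)^p\beta_2(y)^p\int_0^1\beta_1^p.
$$
By interior regularity, $K$ is compact on $\cH$.

\begin{lemma}\label{eig}
If $\beta_2$ is supported close enough to $0$, then $K$ has an eigenvalue $\nu\in\mathbb C\setminus\{0\}$ with an eigenvector $(0,V)$ such that $V\in C_c^\infty(\R^2\setminus\{0\})$ is radial.
\end{lemma}
\begin{proof}
The function $U=\rho_0\theta^0$ solves $\partial_tU-\Delta U=\nabla\cdot(\rho_0\nabla V^0)$. Let $\Gamma$ be the heat kernel and $b_0=b/\rho_0(4,2\,\cdot)$. By Duhamel's formula, $K(0,V)=(0,-\mathcal TV)$, where $\mathcal TV(y)=b_0(y)\int k(y,y')V(y')\,dy'$ and
$$
k(y,y')=\int_1^4\!\!\int_{\R^2}\rho_0(t,x)\,\nabla\Gamma(4-t,x-2y)\cdot\nabla\Gamma(t-1,x-y')\,dx\,dt.
$$
Estimating one gradient in $L^1$ and the other in $L^\infty$, we bound the inner integral by $C((t-1)(4-t))^{-1/2}$. So $k$ is continuous. At $y=y'=0$ both gradients are negative multiples of $x$, so $k(0,0)>0$.

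Choose $\beta_2$ so that $k\ge k_0>0$ on $(\operatorname{supp}\beta_2)^2$. Then $\mathcal T^nb_0\ge(k_0\int b_0)^nb_0$ for all $n$. Thus $K$ has positive spectral radius on the invariant subspace of pairs $(0,V)$ with $V$ radial. Being compact, it has a nonzero eigenvalue there. The eigenvector lies in the range of $K$, so it is smooth and supported in $\operatorname{supp}\beta_2$.
\end{proof}

Fix such a $\beta_2$. Let $P\ge1$, $0<\tau<1$ and $h>0$. Choose a smooth $1$-periodic function $\xi$ with
$$\int_0^1\xi=0,\qquad\xi\ge-\tfrac12,\qquad\|\xi_+\|_{L^p(0,1)}=\tau^{-2}.$$
This is possible because $p>1$: take $\xi=\lambda(\phi-1)$, where $0<\lambda\le\frac12$ and $\phi\ge0$ is a sufficiently concentrated periodic function of mean one. Let $\Xi$ be a primitive of $\xi$, let $\beta(t,x)=\beta_1((4-t)/\tau)\beta_2(x/2)$, and set
\begin{equation}\label{rings}
F=h\rho_0\beta\,\Xi\Big(\frac rh\Big)\frac xr,\qquad\rho=\rho_0+\nabla\cdot F,\qquad J=\nabla\rho_0+\partial_tF,\qquad\kappa=\frac Pp\,\tau^{2p-1}.
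\end{equation}

\begin{lemma}\label{amp}
For $h$ small in terms of $P$ and $\tau$, the density $\rho$ is positive and the period map $L$ of \eqref{model}, \eqref{rings} satisfies
$$\|L-L_0-PK\|_{\cH\to\cH}^2\le C\tau+C_\tau h.$$
Here $C$ and $C_\tau$ may depend on $P$; neither depends on $h$, and $C$ does not depend on $\tau$.
\end{lemma}
\begin{proof}
Let $I=[4-\tau,4]$, and let $B$ be a fixed disc with $\operatorname{supp}\beta\subset I\times B$.

\step1 The coefficients.

We have $|F|+|\partial_tF|\le C_\tau h$ and $|\rho-\rho_0(1+\beta\xi(r/h))|\le C_\tau h\,1_{I\times B}$. Thus, for small $h$,
\begin{equation}\label{rb}
\rho_0/4\le\rho\le C_\tau\rho_0,\qquad|J|\le C\rho,\qquad\int_B\rho=\int_B\rho_0\le C.
\end{equation}
For each value $\beta\in[0,1]$, the norm $\|1+\beta\xi\|_{L^p(0,1)}$ differs from $\beta\tau^{-2}$ by at most $1$. So the mean of the periodic function $p\kappa\rho_0^p(1+\beta\xi(\cdot))^p$ is
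$$\mu_0+O(\tau\rho_0^p),\qquad\text{where }\mu_0=P\tau^{-1}(\rho_0\beta)^p.$$
Let $\mathcal G(t,x,\cdot)$ be the primitive, vanishing at $0$, of its mean-zero part, and put $G=h\,\mathcal G(t,x,r/h)\,x/r$. For small $h$ we obtain
\begin{equation}\label{dec}
p\kappa\rho^p=\mu_0+\mu_1+\nabla\cdot G,\qquad|\mu_1|\le C\tau\rho_0,\qquad|G|\le C_\tau h\,1_{I\times B}.
\end{equation}

\step2 An approximate solution.

Let $(\theta,V)$ solve \eqref{model} with a datum $z$ of norm $1$. Since $\partial_t\rho=\nabla\cdot J$, for any function $\phi$ we have
\begin{equation}\label{id}
\int\omega\phi\,(\rho\,\partial_t\phi-J\cdot\nabla\phi)=\frac12\frac d{dt}\int\rho\omega\phi^2+\frac12\int\phi^2J\cdot\nabla\omega.
\end{equation}
Hence the energy estimate for $\int\omega(\rho\theta^2+C_\tau V^2)$ uses only \eqref{rb}. It bounds $\theta$ in $L^2(1,4;H^1(B))$ and $\sqrt{\rho\omega}\,\theta$ in $L^\infty(L^2)$ by $C_\tau$.

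Put
$$W(t)=\int_1^t\mu_0\theta^0\,dt',\qquad\Theta=\theta-\theta^0,\qquad Y=V-V^0-W.$$
The functions $\theta^0$, $V^0$ and their derivatives are bounded on $[3,4]\times B$. Therefore
\begin{equation}\label{W}
|\nabla W|+|\Delta W|\le C\,1_{I\times B},\qquad\|(0,W(4,2\,\cdot))-PKz\|_\cH\le C\tau.
\end{equation}
The errors vanish at $t=1$ and satisfy
\begin{align}
\rho\,\partial_t\Theta-J\cdot\nabla\Theta-\nabla\cdot(\rho\nabla(\Theta+Y))&=g_0+\nabla\cdot g_1,\label{e1}\\
\partial_tY-\Delta Y&=(\mu_0\Theta+\mu_1\theta+\Delta W)+\theta\,\nabla\cdot G,\label{e2}
\end{align}
where
$$g_0=(\rho_0-\rho)\partial_t\theta^0+\partial_tF\cdot\nabla\theta^0,\qquad g_1=(\rho-\rho_0)\nabla(\theta^0+V^0)+\rho\nabla W.$$
In particular $|g_0|+|g_1|\le C\rho\,1_{I\times B}$.

\step3 The error estimate.

Write $Y=Y_1+Y_2$ according to the two sources in \eqref{e2}, with zero initial data. Since $\theta\,\nabla\cdot G=\nabla\cdot(\theta G)-G\cdot\nabla\theta$,
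$$\sup_t\int\omega Y_2^2+\int_1^4\!\!\int\omega|\nabla Y_2|^2\le C_\tau h^2.$$
Also $\|Y_1\|_{L^2(H^2)}\le C_\tau$, and $\int(\rho-\rho_0)\omega|\nabla Y_1|^2=-\int F\cdot\nabla(\omega|\nabla Y_1|^2)$. Consequently
$$\int\rho\omega|\nabla Y|^2\le C\int\omega|\nabla Y_1|^2+\mathcal R(t),\qquad\mathcal R\ge0,\quad\int_1^4\mathcal R\le C_\tau h.$$
Let $y_1=\int\rho\omega\Theta^2$ and $y_2=\int\omega Y_1^2$. Test \eqref{e1} by $\omega\Theta$, using \eqref{rb} and \eqref{id}, and test the equation of $Y_1$ by $\omega Y_1$. This gives
\begin{gather*}
y_1'\le Cy_1+C\int\omega|\nabla Y_1|^2+C(1_I+\mathcal R),\\
y_2'+\int\omega|\nabla Y_1|^2\le C(1+\tau^{-1}1_I)(y_1+y_2)+C(1_I+\tau^2).
\end{gather*}
Add a large multiple of the second inequality to the first. Since $\int\tau^{-1}1_I=1$, Gronwall's lemma yields $y_1(4)+y_2(4)\le C\tau+C_\tau h$. As $\rho\omega\ge ce^{|x|}$, the lemma follows from this bound, the bound for $Y_2$, and \eqref{W}.
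\end{proof}

\begin{lemma}[Expanding cone]\label{cone}
There are parameters $P,\tau,h$, an equivalent norm $|\cdot|_*$ on $\cH$ and a cone $\cC\subset\cH$ such that
\begin{equation}\label{exp}
z\in\cC,\quad|z'-Lz|_*\le|z|_*\qquad\Longrightarrow\qquad z'\in\cC,\quad|z'|_*\ge2|z|_*.
\end{equation}
The cone contains a vector $(0,V_*)$ with $|(0,V_*)|_*=1$ and $V_*\in C_c^\infty(\R^2\setminus\{0\})$ radial.
\end{lemma}
\begin{proof}
Let $\Pi$ be the spectral projection of $K$ for the eigenvalues of modulus at least $|\nu|$. Choose $0<\lambda_-<\lambda_+<|\nu|$ so that the rest of the spectrum has modulus less than $\lambda_-$. There are equivalent norms with $|Kz|_*\ge\lambda_+|z|_*$ on the range of $\Pi$ and $|Kz|_*\le\lambda_-|z|_*$ on its kernel. Put
$$|z|_*=\max\{|\Pi z|_*,|z-\Pi z|_*\},\qquad\cC=\{z:\ |z|_*=|\Pi z|_*\}.$$
A multiple of the real or imaginary part of the eigenvector in Lemma \ref{eig} gives $(0,V_*)$.

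Let $C_0$ be $2$ plus the operator norm of $L_0$ for $|\cdot|_*$. Choose $P$ with $P\lambda_+-C_0\ge P\lambda_-+C_0$. By Lemma \ref{amp}, choose $\tau$ and then $h$ so that $L-L_0-PK$ has operator norm at most $1$. Under the hypothesis of \eqref{exp} we have $|z'-PKz|_*\le C_0|z|_*$, and so
$$|\Pi z'|_*\ge(P\lambda_+-C_0)|z|_*\ge(P\lambda_-+C_0)|z|_*\ge\max\{|z'-\Pi z'|_*,\,2|z|_*\}.\qedhere$$
\end{proof}

From now on $\rho,J,\kappa,A^*$ and $L$ are fixed as in Lemma \ref{cone}.

\section{A solution with one singular point}\label{s5}

We solve the first equation of \eqref{sys} exactly and, where $v>0$, read the control from the second:
\begin{equation}\label{read}
f=\frac{\partial_tv-\Delta v+v-u^p}{v}.
\end{equation}

\subsection{Making the solution locally constant}

\begin{lemma}\label{flat}
Under the hypotheses of Theorem \ref{main}, there are controls $f_1$ arbitrarily close to $f_0$ in $L^q(Q_c)$ such that $(u_1,v_1)=\cS(f_1)$ has the following properties for some $r_0\in(0,1)$. It equals a pair of positive constants $(u_*,v_*)$ near the cylinder $Q_0=[-r_0^2,r_0^2]\times\overline B_{r_0}\subset Q_c$. Moreover $f_1$, $u_1^{\pm1}$, $v_1^{\pm1}$, $\nabla u_1$ and $\nabla v_1$ are bounded on $[-r_0^2,r_0^2]\times\Omega$.
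\end{lemma}
\begin{proof}
First replace $f_0$ by zero on a short time interval around $0$. Inside that interval the solution $(\hat u,\hat v)$ is classical, by parabolic bootstrap. It is positive on $\overline\Omega$ by the strong maximum principle and Hopf's lemma, since its mass is positive. Hence it is smooth in the interior.

With $\mu=\log u+v$, the first equation reads
\begin{equation}\label{cont}
\partial_tu=\nabla\cdot(u\nabla\mu),
\end{equation}
which is invariant under parabolic dilations. Let $u_*,v_*,\mu_*$ be the values of $\hat u,\hat v,\hat\mu$ at the origin. We work in the variables $(t/\ell^2,x/\ell)\in[-1,1]\times\overline B_1$ with $\ell$ small. There $\hat u-u_*$ and $\hat\mu-\mu_*$ are $O(\ell)$ in every $C^k$.

Let $\zeta(t)$ be a cutoff equal to $0$ for $t\le-\frac34$ and to $1$ for $t\ge-\frac12$, and set $\tilde u=(1-\zeta)\hat u+\zeta u_*$. As in Moser's construction \cite{Mo}, solve at each time
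$$\nabla\cdot(\tilde u\nabla\tilde\mu)=\partial_t\tilde u\ \text{ in }B_1,\qquad\tilde\mu=(1-\zeta)\hat\mu+\zeta\mu_*\ \text{ on }\partial B_1.$$
Then $\tilde\mu-\mu_*=O(\ell)$ in every $C^k$, $\tilde\mu=\hat\mu$ for $t\le-\frac34$, and $\tilde\mu=\mu_*$ for $t\ge-\frac12$.

Take $\chi\in C_c^\infty(B_{3/4})$ equal to $1$ on $B_{1/2}$, and put $\mu=\hat\mu+\chi(\tilde\mu-\hat\mu)$. Solve the first-order equation \eqref{cont} with $u=\hat u$ at $t=-1$, and set $v=\mu-\log u$. Characteristics move by $O(\ell)$. So $(u,v)=(\hat u,\hat v)$ outside $B_{7/8}$ and for $t\le-\frac34$, while $(u,v)=(u_*,v_*)$ on $[-\frac12,1]\times B_{1/4}$. Also $(u,v)-(u_*,v_*)=O(\ell)$ in $C^2$.

In the original variables, \eqref{read} is $O(1/\ell)$ on this cylinder, whose measure is $O(\ell^4)$. Its $L^q$ norm there tends to $0$ with $\ell$. Keep the control unchanged elsewhere, continue the solution after time $\ell^2$ by Theorem \ref{known}, and take $r_0=\ell/8$.
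\end{proof}

Fix such an $f_1$ with $\|f_1-f_0\|_{Z_a}<\delta/2$.

\subsection{Radial modifications}
Let $w(t,x)$ be radial in $x$, smooth away from the origin of $\R^{1+2}$, and zero outside $Q_0$. Suppose that
\begin{equation}\label{adm}
2+r\partial_rw\ge c_0>0.
\end{equation}
In $Q_0$ define
\begin{equation}\label{uv}
u[w]=u_*e^w\Big(1+\frac r2\partial_rw\Big),\qquad v[w]=v_*-\log\frac{u[w]}{u_*}-\int_r^{r_0}\frac{r'\,\partial_tw}{2+r'\partial_rw}\,dr',
\end{equation}
and extend this pair by $(u_1,v_1)$. The mass function $M=\frac12u_*r^2e^w$ satisfies
\begin{equation}\label{mass}
\partial_rM=ru,\qquad\partial_tM=r(\partial_ru+u\,\partial_rv),
\end{equation}
so the first equation of \eqref{sys} holds away from the origin. If $v[w]>0$ in $Q_0$, the second holds with the control $f[w]$ given by \eqref{read} in $Q_0$ and by $f_1$ elsewhere. The integral in \eqref{uv} runs outwards. Hence the triple on a set $\{d>d_1\}$ depends only on $w$ on that set.

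\begin{lemma}\label{symb}
Let $d_1\ge0$ and $\vartheta\le C_1$. Suppose that $|\partial_t^i\nabla^jw|\le\vartheta d^{-2i-j}$ on $\{d>d_1\}$ for $1\le i+j\le3$. Then on $Q_0\cap\{d>d_1\}$,
$$d\,(|\nabla\log u|+|\nabla v|)+d^2(|\partial_tv|+|\Delta v|)+|v(t,r)-v(0,d)|\le C(c_0,C_1)\,\vartheta,$$
where $v(0,d)$ is read as $v_*$ if $d>r_0$.
\end{lemma}
\begin{proof}
Differentiate \eqref{uv} and the identity $\nabla v=-\nabla\log u+x\,\partial_tw/(2+x\cdot\nabla w)$. This bounds $\nabla\log u$, $\nabla v$ and $\Delta v$, and gives $|\partial_t\nabla v|\le C\vartheta d^{-3}$. Integrating the last bound outwards in $r$ controls $\partial_tv$. For the last term, integrate along the curve $d=\text{const}$ in the $(t,r)$ plane, with $v$ extended by $v_*$.
\end{proof}

Let $\rho(4t,2x)=2^{-\alpha}\rho(t,x)$ define $\rho$ for all $t>0$. The extension is smooth, because $\rho=\rho_0$ near $t=1$ and $t=4$. Set
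$$m(t,r)=\int_0^r\rho\,r'dr',\qquad s=\log(r_0/d).$$
Note that $J=x\,\partial_tm/r^2$.

\begin{lemma}\label{base}
For all small $\eps>0$ and all $N\ge N(\eps)$, there is a function $w$ as above such that $(\bar u,\bar v,f)=(u[w],v[w],f[w])$ satisfies
\begin{gather}
\frac12\le\frac{\bar v}{v_*+\eps s_+}\le2,\qquad|f-f_1|\le C\,\frac{\eps+1_{\{s\ge N-1\}}}{d^2(1+\eps s_+)}\qquad\text{in }Q_0,\label{b1}\\
\sqrt t\,\big(|\nabla\log\bar u|+|\nabla\bar v|\big)+t\,(\bar u^p+|f|)\le C\qquad\text{in }(0,r_0^2]\times\Omega.\label{b2}
\end{gather}
Near the origin $w(t/4,x/2)=w(t,x)+\alpha\log2$ and, for $t>0$,
\begin{equation}\label{b3}
M=\kappa^{1/p}\,m\,\exp\big(-(2-\alpha)\eps\,\psi(t/r^2)\big).
\end{equation}
The constants $C,c_0$ and the function $\psi\in C_c^\infty(-1,1)$ do not depend on $\eps$ or $N$.
\end{lemma}
\begin{proof}\leavevmode
\step1 Extension of the profile to $t\le0$.

Let $\varpi=\log(2d^\alpha m/r^2)$. It is invariant under $(t,x)\mapsto(4t,2x)$. Where $t/r^2$ is small, $m$ is the mass function of $\rho_0$, so $\partial_tm=r\partial_r\rho_0$. There $\varpi=\Upsilon(t/r^2)$, with $\Upsilon$ smooth up to $0$.

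Extend $\Upsilon$ smoothly to negative arguments and cut off its derivative close to $0$. We can thus make $\Upsilon$ constant near $-\infty$, with $|\lambda\Upsilon'(\lambda)|\le(2-\alpha)/4$ for $\lambda\le0$. Put $\varpi=\Upsilon(t/r^2)$ for $t\le0$. Now $\varpi$ is bounded, smooth away from the origin, and
\begin{equation}\label{mono}
2-\alpha r^4/d^4+r\partial_r\varpi\ge c>0.
\end{equation}
For $t\le0$ this follows from the choice of $\Upsilon$. For $t\ge0$ the left side equals $r^2\rho/m$, which is positive, continuous and invariant under the dilation.

\step2 Joining the profile to the constant state.

For large $N$, choose $N'>N$ and a smooth function $\varphi(s)$ with $0\le\varphi'\le1+\alpha/2$ such that
$$\varphi=0\ \text{ for }s\le N,\qquad u_*e^{\varphi}\le\kappa^{1/p}d^{-\alpha}\ \text{ for }s\ge N,\ \text{ with equality for }s\ge N'.$$
This is possible since $1+\alpha/2>\alpha$. Mollifying a piecewise linear function, we may take the derivatives of $\varphi$ bounded independently of $N$.

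By a \emph{slow cutoff} we mean a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ near $+\infty$, with sufficiently small derivative. With a fixed slow cutoff $\chi$, put
$$w^0=\varphi(s)+\chi(s-N')\varpi.$$
We have $r\partial_rs=-r^4/d^4$. For $s\le N'$, therefore, $2+r\partial_rw^0\ge1-\alpha/2$. For $s\ge N'$ this quantity is a convex combination of $2-\alpha r^4/d^4$ and the left side of \eqref{mono}, up to an error $O(\sup\chi')$. So $w^0$ satisfies \eqref{adm} uniformly in $N$. Likewise $|\partial_t^i\nabla^jw^0|\le C_{ij}d^{-2i-j}$ for $i+j\ge1$.

\step3 Raising the chemical.

Let $\chi_0$ be a cutoff equal to $0$ for $s\le0$ and to $1$ for $s\ge1$. Define
$$g(r)=-(2+r\partial_rw^0)\big(r\partial_rv[w^0]+\eps\chi_0(s)\big)\Big|_{t=0}.$$
Then $|(r\partial_r)^jg|\le C_j$ uniformly in $\eps\le1$ and $N$. For $s\le N$ we have $g=-2\eps\chi_0(s)$. For small $r$ we have $g=-(2-\alpha)\eps$: indeed $\partial_tm=r\partial_r\rho_0$ at $t=0$, so $\partial_rv[w^0](0,r)=0$ by \eqref{mass}.

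Choose $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=0$ and $\psi'(0)=1$, and with $\sup(|\psi(\lambda)|+|\lambda\psi'(\lambda)|)$ so small that
$$w=w^0+g(r)\psi(t/r^2)$$
still satisfies \eqref{adm} uniformly. This function vanishes outside $Q_0$ and has the stated form near the origin. At $t=0$ we have $w=w^0$ and $\partial_tw=\partial_tw^0+g/r^2$. Hence $r\partial_r\bar v=-\eps\chi_0(s)$ there, that is,
$$\bar v(0,r)=v_*+\eps\int_0^s\chi_0.$$

\step4 Estimates.

Lemma \ref{symb} applies with $\vartheta=C\eps$ on $\{s<N-1\}$, and with $\vartheta=C$ everywhere. So $|\bar v-v_*-\eps s_+|$ is at most $C\eps$ on the first set and at most $C$ in $Q_0$. This gives the first part of \eqref{b1} when $\eps$ is small and $\eps N$ is large.

In $Q_0$ we have $\bar u^p\le Cd^{-2}$, and $|\bar u-u_*|\le C\eps$ where $s<N-1$. Also $1+s_+\le Cd^{-2}$. The second part of \eqref{b1} now follows from
$$\bar v\,(f-f_1)=\partial_t\bar v-\Delta\bar v-(\bar u^p-u_*^p)+u_*^p(\bar v-v_*)/v_*.$$
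Finally, \eqref{b2} follows from these bounds and $d\ge\sqrt t$ in $Q_0$, and from Lemma \ref{flat} outside $Q_0$.
\end{proof}

Let $\Phi=d^{-2}(1+s_+)^{-1}1_{Q_0}$. The set $\{d\le\lambda\}$ has measure $c\lambda^4$, and $\int_0^\infty(1+s)^{a-2}ds<\infty$ for $a<1$. Hence $\Phi\in Z_a$. In the bound for $f-f_1$ in \eqref{b1}, the part with numerator $\eps$ is at most $C\Phi$ and tends to $0$ pointwise with $\eps$. The other part is at most $C\eps^{-1}\Phi\,1_{\{s\ge N-1\}}$. By dominated convergence, after increasing $N(\eps)$,
\begin{equation}\label{small}
\|f-f_0\|_{Z_a}<\delta\qquad\text{for all small $\eps$ and all }N\ge N(\eps).
\end{equation}

\section{Non-uniqueness after the blow-up time}\label{s6}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Write $\ell_j=2^{-j}$ and $t_j=4^{-j}$.

\step1 Choice of the control.

In the variables $(t/t_j,x/\ell_j)$, system \eqref{pert} has the form \eqref{lin} on $D=\ell_j^{-1}\Omega$, with
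\begin{gather*}
A_1=1+\theta,\qquad A_2=\ell_j(2\nabla\log\bar u+\nabla\bar v),\qquad A_3=\ell_j(1+\theta)\nabla\log\bar u,\\
A_4=t_j\bar u^p\,\frac{(1+\theta)^p-1}\theta,\qquad A_5=t_j(f-1).
\end{gather*}
Here gradients are taken in the original variables. If $|\theta|\le\frac12$ and $4t_j\le r_0^2$, then \eqref{b2} gives $|A|\le\Lambda$ on $(\frac14,4)\times D$, with $\Lambda$ independent of $\eps$, $N$ and $j$. Take $R$ from Lemma \ref{close}, with $\eta$ so small that its conclusion implies $|z(4,2\,\cdot)-Lz(1)|_*\le|z(1)|_*$.

By \eqref{mass} and \eqref{b3}, for large $j$ the quantities $\ell_j\nabla\log\bar u$, $\ell_j\bar J/\bar u$ and $t_j\bar u^p$ differ from $\nabla\rho/\rho$, $J/\rho$ and $\kappa\rho^p$ by at most $C_R\eps$ on $(1,4)\times B_R$. By \eqref{b1}, $A_5\to0$ uniformly there as $j\to\infty$. We can therefore fix $\eps$ and $\eta_0\in(0,\frac12]$, then $N$, and then $j_0$, so that \eqref{small} holds and, for $j\ge j_0$, we have $B_R\subset D$ and
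\begin{equation}\label{near}
|\theta|\le\eta_0\quad\Longrightarrow\quad|A-A^*|\le1/R\ \text{ on }(1,4)\times B_R.
\end{equation}
This fixes $f$. From now on constants may depend on $\eps$, $N$ and $j_0$.

\step2 Regular controls close to $f$.

Let $n>j_0$ be large, $s_n=\log(2r_0/\ell_n)$ and $k_n=w(0,\ell_n)$. With a fixed slow cutoff $\chi$, put
$$w_n=w+\chi(s-s_n)(k_n-w).$$
This function is constant near the origin and equals $w$ on $\{d\ge\ell_n/2\}$. By the scaling property in Lemma \ref{base}, $w-k_n\ge-C$ on $\{s\ge s_n\}$. Since
$$r\partial_rw_n=(1-\chi)\,r\partial_rw+\chi'\,(w-k_n)\,r^4/d^4,$$
the function $w_n$ satisfies \eqref{adm} with a constant independent of $n$.

Let $\zeta$ be smooth, with $\zeta=0$ on $(-\infty,\frac12]$ and $\zeta(1)=1$. For $t\le t_n$ and $\sigma\ge0$ define
$$w_{n,\sigma}=w_n+\sigma\,\zeta(t/t_n)\,(t-t_n)\,\frac{2+r\partial_rw(t_n,r)}{r}\ \partial_r\big[V_*(x/\ell_n)\big].$$
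For a fixed constant $C_2$, it equals $w$ on $\{d\ge C_2\ell_n/2\}$. On $E_n=\{d\le C_2\ell_n,\ t\le t_n\}$, the difference $w_{n,\sigma}-k_n$ is a smooth function of $(t/t_n,x/\ell_n,\sigma)$ that does not depend on $n$. Hence there is $\sigma_0>0$ such that, for $0\le\sigma\le\sigma_0$ and large $n$, condition \eqref{adm} holds and
\begin{equation}\label{core}
u[w_{n,\sigma}]\le C\ell_n^{-\alpha},\qquad|v[w_{n,\sigma}]-\eps s_n|\le C,\qquad|f[w_{n,\sigma}]|\le\frac C{n\ell_n^2}\le C\Phi\quad\text{on }E_n.
\end{equation}
Let $f_{n,\sigma}=f[w_{n,\sigma}]$ for $t\le t_n$ and $f_{n,\sigma}=f$ for $t>t_n$. This control lies in $L^q(Q_c)$ and depends continuously on $\sigma$ in that space. Also $|f_{n,\sigma}-f|\le C\Phi1_{E_n}$, so
\begin{equation}\label{conv}
\sup_{0\le\sigma\le\sigma_0}\|f_{n,\sigma}-f\|_{Z_a}\to0\qquad(n\to\infty).
\end{equation}

By uniqueness, $\cS(f_{n,\sigma})$ is the explicit pair \eqref{uv} up to time $t_n$. For $t\ge t_n$ write it as $(\bar u(1+\theta),\bar v+V)$, and set
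$$z_j=(\theta,V)(t_j,\ell_j\,\cdot)\in\cH,\qquad j_0\le j\le n.$$
At $t=t_n$ the added term vanishes, and its time derivative adds $\sigma\partial_r[V_*(x/\ell_n)]$ to $\partial_rv$. Hence $z_n=\sigma(0,V_*)\in\cC$.

\step3 Growth across the scales.

We claim that, after decreasing $\sigma_0$ independently of $n$, the following holds. If $|z_j|_*\le\sigma_0$ for all $j_0\le j\le n$, then for $j_0<j\le n$,
\begin{equation}\label{grow}
z_{j-1}\in\cC,\qquad|z_{j-1}|_*\ge2|z_j|_*,\qquad|\theta|+|V|\le C_3|z_j|_*<\eta_0\ \text{ on }[t_j,t_{j-1}]\times\Omega,
\end{equation}
with $C_3$ independent of $j$, $n$ and $\sigma$.

We argue by downward induction on $j$. The function $\theta$ is continuous on $[t_n,t_{j_0}]\times\overline\Omega$, because a strong solution has $u\nabla v\in L^k(Q)$ for some $k>4$. At $t=t_j$ we have $|\theta|<\eta_0$. As long as $|\theta|\le\eta_0$ in $[t_j,t_{j-1}]$, Lemma \ref{sup} gives $|\theta|+|V|\le C_3|z_j|_*$. For $j=n$ this is its second assertion. For $j<n$ it is the first, together with $|z_{j+1}|_*\le|z_j|_*$.

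If $C_3\sigma_0<\eta_0$, it follows that $|\theta|$ never reaches $\eta_0$ on this interval. Then \eqref{near} and Lemma \ref{close} give $|z_{j-1}-Lz_j|_*\le|z_j|_*$, and \eqref{exp} completes the induction.

\step4 Selection and passage to the limit.

Fix $\gamma\in[0,1]$. The function $\sigma\mapsto\max_{j_0\le j\le n}|z_j|_*$ is continuous on $[0,\sigma_0]$. It vanishes at $0$ by uniqueness, and is at least $\sigma_0$ at $\sigma_0$. Choose $\sigma_n$ where it equals $\gamma\sigma_0$, and set $f_n=f_{n,\sigma_n}$ and $(u_n,v_n)=\cS(f_n)$. By \eqref{grow} the maximum is attained at $j_0$, and $|z_j|_*\le2^{j_0-j}\sigma_0$. Thus
\begin{equation}\label{key}
|z_{j_0}|_*=\gamma\sigma_0,\qquad|u_n/\bar u-1|+|v_n-\bar v|\le\min\{\tfrac12,C\sqrt t\}\ \text{ on }[t_n,t_{j_0}]\times\Omega.
\end{equation}

Let $0<t'<t_{j_0}$. For large $n$, the functions $u_n,v_n,f_n$ are uniformly bounded on $[t'/2,t_{j_0}]\times\Omega$. Parabolic regularity, applied first to $v_n$ and then to $u_n$, bounds $(u_n,v_n)(t')$ in $H^1\times W^{2-2/q,q}$. Theorem \ref{known} then bounds $(u_n,v_n)$ in $X_2\times X_q$ from time $t'$ on. A diagonal subsequence converges in $L^2(\Omega)^2$, locally uniformly in $t>0$, to a pair $(u^\gamma,v^\gamma)$ that is a strong solution from each time $t'>0$ on. For $t<0$ the pair $(u_n,v_n)$ equals $(\bar u,\bar v)$ outside $E_n$, and we set $(u^\gamma,v^\gamma)=(\bar u,\bar v)$. This proves (ii).

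By \eqref{core} and \eqref{key}, $u_n\le Cd^{-\alpha}$ and $v_n\le C(1+s_+)$ for $|t|\le t_{j_0}$. Since $\alpha<2$, these majorants are square integrable. So $(u_n,v_n)\to(u^\gamma,v^\gamma)$ in $L^2(Q)^2$, which with \eqref{conv} is (iv). Moreover $u_n^p$ is bounded in $L^{4/3}(Q)$. Testing the second equation by $v_n$ and using \eqref{lady} gives
$$\tfrac d{dt}\|v_n\|^2+\|v_n\|_{H^1}^2\le C\big(\|u_n^p\|_{L^{4/3}}^{4/3}+\|f_n\|^2\big)(1+\|v_n\|^2).$$
Hence $\nabla v_n\rightharpoonup\nabla v^\gamma$ in $L^2(Q)$. Every term of the weak formulation passes to the limit, so $(u^\gamma,v^\gamma)$ is a weak solution on the whole time interval.

\step5 Conclusion.

Both statements of \eqref{key} pass to the limit. By Lemma \ref{base}, $\bar u$ is comparable to $d^{-\alpha}$ and $\bar v$ to $\log(1/d)$ near the origin. With Lemma \ref{flat} and the second statement of \eqref{key}, this gives (iii).

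The first statement shows that different values of $\gamma$ give different pairs at time $t_{j_0}$. Suppose that two of these pairs had the same density. The difference $V$ of their second components would solve $\partial_tV-\Delta V+V=fV$ for $t>0$, with $\|V(t)\|\to0$ as $t\downarrow0$. By \eqref{lady}, $\frac d{dt}\|V\|^2\le C\|f\|^2\|V\|^2$, so $V=0$, a contradiction. This proves (i).
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
For $a\ge1$ we have $Z_a\hookrightarrow Z_1$, and Theorem \ref{pos} provides the extension. Let $a<1$. By density there is $f_0\in O\cap L^q(Q_c)$, and Theorem \ref{main} with $\delta$ small gives a control $f\in O$. By (iv), a continuous extension would take the value $(u^\gamma,v^\gamma)$ at $f$ for every $\gamma$. This contradicts (i).
\end{proof}

\end{document}
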